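# A Classwise Small Gain Theorem and Its Converse for Discrete-Time MJLSs on a Borel Space with Dynamic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a feedback loop of two internally stable discrete-time Markov jump linear systems (MJLSs), driven by one Markov chain that has a transition density on a Borel space. Xiao, Hou, Zhang and Deng proved that the loop is mean-square stable when the product of the two $H_\infty$ norms is below one. We replace this by an exact condition for every chain that changes communicating class sufficiently rarely. This includes all finite chains, all irreducible chains, and all bounded densities with respect to a finite measure. For these chains, the stability radius against MJLS uncertainties of arbitrary finite order is the inverse of the supremum of the plant's gains inside the communicating classes. For block-diagonal uncertainties the same formula holds with constant scalings, provided that no class is a deterministic cycle. The radius is then given by linear matrix inequalities (LMIs). The unstructured formula holds for all plants if and only if the chain meets our condition.

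**Key words:** Borel space; Communicating classes; Converse theorem; Markov jump linear systems; Structured uncertainty.

## 1 Introduction

A Markov jump linear system (MJLS) is a linear system whose coefficients are selected at each instant by a Markov chain. The theory for finitely many modes is presented in Costa, Fragoso & Marques (2005) and Dragan, Morozan & Stoica (2010). Modes such as transmission delays vary continuously, which leads to chains on a Borel space.

The basic robustness tool for these systems is the small gain theorem. Versions for finite chains appear in Dragan et al. (2010) and Aberkane & Dragan (2015). The work closest to ours is Xiao, Hou, Zhang & Deng (2025). Their Theorem 1 shows, on a Borel space, that two internally stable MJLSs with $\|\mathfrak L_1\|_\infty\|\mathfrak L_2\|_\infty<1$ form a stable loop, and their Theorem 2 deduces a lower bound for the stability radius. These conditions are only sufficient. For memoryless uncertainty in continuous time, Todorov & Fragoso (2010, 2013) obtained further bounds and showed that the small gain margin can be arbitrarily conservative.

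Exact conditions are known for other kinds of uncertainty. For deterministic plants, Shamma (1991, 1994) and Megretski & Treil (1993) proved converse theorems for time-varying or nonlinear uncertainty. Ball, Groenewald & ter Horst (2014) treat exactness of diagonal scaling in a free noncommutative setting. Li, Ugrinovskii & Orsi (2007) give exact synthesis conditions for jump systems under integral quadratic constraints. The small gain theorem above concerns a more restricted uncertainty, with finitely many states and coefficients that depend only on the present mode. We know of no converse within this class, even for finite chains.

This paper supplies such a converse. Its contributions are the following.

- The small gain condition is localized. For any family of mode sets that the chain leaves rarely enough, it suffices to check the condition inside each set (Theorem 1). The family $\{\Theta\}$ gives Theorem 1 of Xiao et al. (2025).
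- A converse is proved on every communicating class of every chain with a transition density (Theorem 2). The destabilizing uncertainty is a finite-dimensional, strictly proper MJLS driven by the same chain. Block-diagonal uncertainty is covered on every class that is not a deterministic cycle.
- When the classes are left rarely enough, these results determine the dynamic stability radius and express it by LMIs, with cycles excluded if there are several blocks (Theorem 3 and Corollary 1). Neither restriction can be dropped (Proposition 3 and Example 2).

Section 2 sets up the model. Sections 3 and 4 prove the small gain theorem and its converse. Section 5 treats stability radii, Section 6 gives two examples, and Section 7 concludes. Auxiliary proofs are in the appendices.

## 2 Preliminary Results

### 2.1 Notations

Let $\Theta$ be a Borel subset of a complete separable metric space, with a $\sigma$-finite measure $\mu$. Passing to an equivalent measure, we take $\mu(\Theta)=1$. Relations between functions on $\Theta$ hold $\mu$-a.e. unless stated otherwise. The space of bounded measurable $n\times d$ matrix functions is $\mathcal H_\infty^{n\times d}$. We write $X\gg0$ if $X\ge\xi I$ for some $\xi>0$, and $|\cdot|$ for the Euclidean norm.

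The Markov chain $\vartheta(k)$ has kernel $\mathbb G$ and natural filtration $\mathfrak F_k$. When $\vartheta(0)=\ell$, its law and expectation are $\mathbb P_\ell$ and $\mathbf E_\ell$. The following is assumed throughout.

**Assumption 1.** For every $\ell$, $\mathbb G(\ell,dt)=g(\ell,t)\mu(dt)$, with $g$ jointly measurable.

In particular, the chain a.s. never enters a given null set. Put
$$\mathcal E(X)(\ell)=\int X(t)\,\mathbb G(\ell,dt),\qquad \mathcal T_A(X)=A^\top\mathcal E(X)A.$$
Let $\Phi_A(k,i)=A(\vartheta(k-1))\cdots A(\vartheta(i))$ and $\Phi_A(k)=\Phi_A(k,0)$. Then
$$\mathcal T_A^k(X)(\ell)=\mathbf E_\ell\{\Phi_A(k)^\top X(\vartheta(k))\Phi_A(k)\}.$$

### 2.2 Model Description and Basic Definitions

**Definition 1.** The system $x(k+1)=A(\vartheta(k))x(k)$ is *exponentially mean-square stable* (EMSS) if $\mathcal T_A^k(I)\le\beta\alpha^kI$ for all $k$, with some $\beta>0$ and $\alpha\in(0,1)$.

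This is the definition of Xiao et al. (2025), where the decay is uniform over absolutely continuous initial laws. By Assumption 1, the bound holds at every $\ell$ after enlarging $\beta$.

With all coefficients bounded and evaluated at $\vartheta(k)$, consider the plant and the uncertainty
$$x_1(k+1)=Ax_1(k)+Bv_1(k),\qquad z_1(k)=Cx_1(k),\tag{1}$$
$$x_2(k+1)=A_2x_2(k)+B_2v_2(k),\qquad z_2(k)=C_2x_2(k)+D_2v_2(k).\tag{2}$$
Inputs and outputs lie in $\mathbb R^r$, and the state dimensions are finite but arbitrary. Both systems are always assumed *internally stable*, that is, EMSS with zero input. Their zero-state input-to-output operators are $\mathfrak L_1$ and $\mathfrak L_2$. Setting $v_2=z_1$ and $v_1=z_2$ gives
$$\hat x(k+1)=\hat A(\vartheta(k))\hat x(k),\qquad \hat A=\begin{bmatrix}A+BD_2C&BC_2\\B_2C&A_2\end{bmatrix}.\tag{3}$$

For a Borel set $\Lambda$, let $\tau_\Lambda=\inf\{k\ge0:\vartheta(k)\notin\Lambda\}$. Adapted signals, observed before $\tau_\Lambda$, form a Hilbert space under
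$$\|v\|_{\ell,\Lambda}^2=\mathbf E_\ell\sum_{k<\tau_\Lambda}|v(k)|^2 .$$
A signal is *simple* if it has finite horizon and $v(k)$ is a function of $\psi(\vartheta(0)),\dots,\psi(\vartheta(k))$, for some measurable $\psi$ with finite range. Since the Borel $\sigma$-algebra is countably generated, one countable family of simple signals is dense for every initial law.

The *gain inside* $\Lambda$ is
$$\|\mathfrak L\|_\Lambda=\operatorname*{ess\,sup}_{\ell\in\Lambda}\ \sup_{\|v\|_{\ell,\Lambda}\le1}\|\mathfrak Lv\|_{\ell,\Lambda}.$$
Thus $\|\mathfrak L\|_\Theta$ is the usual norm $\|\mathfrak L\|_\infty$, and causality gives $\|\mathfrak L\|_\Lambda\le\|\mathfrak L\|_\infty$.

Write $\mathfrak L_1=\sum_{i\ge1}\mathfrak L_1^{[i]}$, where $\mathfrak L_1^{[i]}$ gives the contribution of $v_1(k-i)$ to $z_1(k)$. Internal stability and the Markov property yield
$$\|\mathfrak L_1^{[i]}v\|_{\ell,\Lambda}\le c\lambda^i\|v\|_{\ell,\Lambda},\tag{4}$$
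with $c$ and $\lambda<1$ independent of $\ell$ and $\Lambda$. The input-to-state maps of (1) and (2) satisfy estimates of the same form.

Fix a block structure $r=r_1+\dots+r_m$. System (2) is *structured* if it is a direct sum of $m$ MJLSs with signal dimensions $r_1,\dots,r_m$. Define
$$\mathbb D=\{\operatorname{diag}(s_1I_{r_1},\dots,s_mI_{r_m}):s_j>0\},\qquad \sigma_\Lambda=\inf_{S\in\mathbb D}\|S\mathfrak L_1S^{-1}\|_\Lambda .$$
For $m=1$ every uncertainty is structured, and $\sigma_\Lambda=\|\mathfrak L_1\|_\Lambda$.

### 2.3 Communicating Classes

**Definition 2.** A set $\Lambda$ of positive measure is *irreducible* if, for each $E\subset\Lambda$ with $\mu(E)>0$,
$$\mathbb P_\ell\{\vartheta(k)\in E\text{ for some }1\le k<\tau_\Lambda\}>0\quad\text{for a.e. }\ell\in\Lambda.$$
A *class* is an irreducible set that is maximal up to null sets. A class is a *cycle* if, up to a null set, it is finite and each of its points has exactly one successor in the class.

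Two irreducible sets whose intersection has positive measure have an irreducible union. Taking essential unions, every irreducible set lies in a class. The classes form an at most countable family $\mathcal C$, which we take to be disjoint. They may be transient and need not cover $\Theta$. This decomposition goes back to Schwartz (1961); see also Delmas, Lefki & Zitt (2023).

**Definition 3.** Let $\mathcal P$ be a countable family of disjoint sets of positive measure. A transition is *inner* if both endpoints lie in the same member of $\mathcal P$. Let $N_k$ count the non-inner transitions among the first $k$. The family is *confining* if
$$\lim_{k\to\infty}\Big(\operatorname*{ess\,sup}_\ell\mathbb P_\ell\{N_k\ge\varepsilon k\}\Big)^{1/k}=0\quad\text{for every }\varepsilon>0.\tag{5}$$

The family $\{\Theta\}$ is always confining.

**Proposition 1.** *The family $\mathcal C$ is confining in each of the following cases:*

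*(i) $\Theta$ is irreducible;*

*(ii) the chain has an invariant probability measure equivalent to $\mu$;*

*(iii) $\sup_\ell\mathbb G(\ell,E)\to0$ as $\mu(E)\to0$. This holds if $\Theta$ is finite or $g$ is bounded.*

*Proof:* The argument is given in Appendix A.

## 3 The Classwise Small Gain Theorem

**Theorem 1.** *Let $\mathcal P$ be confining and let (2) be structured. If*
$$\sup_{\Lambda\in\mathcal P}\ \sigma_\Lambda\,\|\mathfrak L_2\|_\Lambda<1,\tag{6}$$
*then (3) is EMSS.*

*Proof:* Denote the supremum by $\kappa_0$. Choose $\eta\in(0,1)$ with $\kappa:=\kappa_0+2\eta\|\mathfrak L_2\|_\infty<1$, and put $K=m(\|\mathfrak L_1\|_\infty+1)/\eta$.

*Step 1: uniformly conditioned scalings.* Given $\Lambda\in\mathcal P$, take a scaling whose scaled gain is at most $\sigma_\Lambda+\eta$, and order the blocks so that $s_1\ge\dots\ge s_m$. Replace each ratio $s_j/s_{j+1}>K^2$ by $K$, keep the other ratios, and call the result $S$.

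The altered ratios cut the indices into groups. Within a group, the scaled operator is unchanged. A block joining different groups is at most $1/K$ times, in norm, either the old scaled block or the unscaled block. Its norm is therefore at most $\eta/m$. Hence
$$\|S\mathfrak L_1S^{-1}\|_\Lambda\le\sigma_\Lambda+2\eta,\qquad \|S\|\|S^{-1}\|\le K^{2(m-1)}.$$

*Step 2: energy before the exit time.* We have $z_1=\mathfrak L_1v_1+z_1^0$ and $v_1=\mathfrak L_2z_1+z_2^0$. The free responses $z_i^0$ have norms bounded by a constant times $|\hat x(0)|$. Since $S$ commutes with $\mathfrak L_2$, causality gives, on every finite horizon and for a.e. $\ell\in\Lambda$,
$$(1-\kappa)\|Sz_1\|_{\ell,\Lambda}\le\|Sz_1^0\|_{\ell,\Lambda}+(\|\mathfrak L_1\|_\infty+2)\|Sz_2^0\|_{\ell,\Lambda}.$$
This bounds $z_1$, then $v_1$, and then both states. Thus, for some $c_1\ge2$ independent of $\Lambda$,
$$\|\hat x\|_{\ell,\Lambda}^2\le c_1|\hat x(0)|^2 .\tag{7}$$

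*Step 3: transitions between sets.* Split $\mathcal T_{\hat A}=\mathcal T_{\rm in}+\mathcal T_{\rm out}$ by restricting the integral in $\mathcal E$ to inner and non-inner transitions. Both operators preserve order.

By (7), $P=\sum_{k\ge0}\mathcal T_{\rm in}^k(I)$ satisfies $I\le P\le c_1I$. With $\alpha=1-1/c_1$, we get $\mathcal T_{\rm in}(P)=P-I\le\alpha P$, and so $\mathcal T_{\rm in}^k(I)\le c_1\alpha^kI$. Put $c_2=\max\{1,\sup\|\hat A\|^2\}$, so that $\mathcal T_{\rm out}(I)\le c_2I$.

Expand $(\mathcal T_{\rm in}+\mathcal T_{\rm out})^k(I)$. A term with $i$ factors $\mathcal T_{\rm out}$ is at most $c_1^{i+1}c_2^i\alpha^{k-i}I$. For $\varepsilon\le1/2$, at most $e^{kh(\varepsilon)}$ terms have $i<\varepsilon k$, where $h(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$. The other terms sum to the expectation of $\Phi_{\hat A}(k)^\top\Phi_{\hat A}(k)$ on $\{N_k\ge\varepsilon k\}$. Therefore
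$$\|\mathcal T_{\hat A}^k(I)(\ell)\|\le c_1\big[\alpha e^{h(\varepsilon)}(c_1c_2/\alpha)^\varepsilon\big]^k+c_2^k\,\mathbb P_\ell\{N_k\ge\varepsilon k\}.$$
The bracket is below one for small $\varepsilon$. By (5), the last term decays uniformly and faster than any exponential. ∎

**Remark 1.** Taking $m=1$ and $\mathcal P=\{\Theta\}$ gives Theorem 1 of Xiao et al. (2025). Their positivity assumptions on the chain and their orthogonality assumption on the output matrices are not needed. With a finer family, both $H_\infty$ norms may be arbitrarily large.

## 4 The Converse Theorem

The converse rests on a finite-dimensional signal generator that conserves mean-square energy. We first show that a suitable generator yields a destabilizing MJLS, and then construct one.

### 4.1 From a Generator to a Destabilizing MJLS

A *generator* is a triple $Z,J\in\mathcal H_\infty^{d\times d}$, $Y\in\mathcal H_\infty^{r\times d}$ in which $J(\ell)$ is an orthogonal projection, nonzero on a set of positive measure, and
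$$Z=ZJ,\qquad Y=YJ,\qquad \mathcal T_Z(J)=J.\tag{8}$$
Then $\mathcal T_Z^k(I)\le(\sup\|Z\|^2)J$ for $k\ge1$. By the Cauchy–Schwarz inequality and internal stability, the series
$$\Pi(\ell)=\sum_{k\ge0}\mathbf E_\ell\{\Phi_A(k)^\top (C^\top Y)(\vartheta(k))\Phi_Z(k)\}$$
converges uniformly. It satisfies the first identity below, and the second defines $U$:
$$\Pi=A^\top\mathcal E(\Pi)Z+C^\top Y,\qquad U=B^\top\mathcal E(\Pi)Z.\tag{9}$$
Let $U_j,Y_j$ be the $j$th block rows, and put $W_j=U_j^\top U_j-Y_j^\top Y_j$. Note that $W_j=JW_jJ$.

The next construction is modelled on the realization step in tangential Nevanlinna–Pick interpolation; compare Ball & Bolotnikov (2005).

**Proposition 2.** *Suppose that a generator satisfies, for some $N$,*
$$\sum_{k<N}\mathcal T_Z^k(W_j)\ge J,\qquad j=1,\dots,m.\tag{10}$$
*Then there is an internally stable structured system (2), with $D_2=0$ and $\|\mathfrak L_2\|_\infty\le1$, for which (3) is not EMSS.*

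*Proof:* Fix $j$. For a constant $c$, set
$$M_j=cJ+\frac1N\sum_{i=1}^N\sum_{k<i}\mathcal T_Z^k(W_j),$$
$$X=\mathcal T_Z(M_j),\qquad X_1=X-Y_j^\top Y_j,\qquad X_2=X_1+U_j^\top U_j.$$
These matrices vanish on $\ker J$. For large $c$, all four are at least $J$, so their pseudoinverses, denoted by $\dagger$, are bounded. Telescoping and (10) give
$$X_2-M_j=\frac1N\sum_{i=1}^N\mathcal T_Z^i(W_j)\ge\frac1NJ .$$
Since $M_j$ is bounded, $M_j\le\kappa X_2$ for some $\kappa\in(0,1)$.

Define the $j$th block of (2) by
$$A_{2,j}=ZX^\dagger X_1X_2^\dagger M_j,\qquad B_{2,j}=ZX^\dagger Y_j^\top,\qquad C_{2,j}=U_jX_2^\dagger M_j .$$
For a state $x$ and an input $z$, put $\xi=X_2^\dagger M_jx$ and $\zeta=X^\dagger(X_1\xi+Y_j^\top z)$. The next state is $x^+=Z\zeta$, and the output is $v=U_j\xi$. By Cauchy–Schwarz,
$$\zeta^\top X\zeta=\zeta^\top X_1\xi+(Y_j\zeta)^\top z\le(\zeta^\top X\zeta)^{1/2}(\xi^\top X_1\xi+|z|^2)^{1/2},$$
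$$\xi^\top X_2\xi=\xi^\top M_jx\le(\kappa\,\xi^\top X_2\xi)^{1/2}(x^\top M_jx)^{1/2}.$$
Consequently
$$(x^+)^\top\mathcal E(M_j)x^++|v|^2=\zeta^\top X\zeta+|U_j\xi|^2\le\kappa\,x^\top M_jx+|z|^2.\tag{11}$$
Summing expectations shows that the block has gain at most one. With zero input, $\mathbf E_\ell\{x^\top M_jx\}$ decays at rate $\kappa$. Moreover, $X\ge J$ gives $|x^+|^2\le\|Z\|^2x^\top M_jx$. The block is therefore internally stable.

Direct substitution gives
$$A_{2,j}^\top\mathcal E(M_j)Z+C_{2,j}^\top U_j=M_j,\qquad B_{2,j}^\top\mathcal E(M_j)Z=Y_j.$$
Stack $\Pi,M_1,\dots,M_m$ into a block column $\hat\Pi$. These identities and (9) say that $\hat\Pi=\hat A^\top\mathcal E(\hat\Pi)Z$. Hence
$$\hat\Pi(\ell)=\mathbf E_\ell\{\Phi_{\hat A}(k)^\top\hat\Pi(\vartheta(k))\Phi_Z(k)\}\quad\text{for all }k.$$
If (3) were EMSS, the right side would tend to zero. This contradicts $M_j\ge J$. ∎

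### 4.2 Construction on a Class

Fix a class $\Lambda$, and write $\tau=\tau_\Lambda$ and $\|\cdot\|_\ell=\|\cdot\|_{\ell,\Lambda}$. A cycle is identified with its finite set of atoms. Let $\mathbb P_\Gamma$ denote the law of the chain started from $\mu$ conditioned on $\Gamma$.

**Lemma 1.** *After deleting a null set from $\Lambda$, there are $\Gamma\subset\Lambda$ with $\mu(\Gamma)>0$, an integer $p\ge1$ and $c_0>0$ such that*
$$\mathbb P_\ell\{\vartheta(p)\in E,\ p<\tau\}\ge c_0\mu(E)\quad\text{for all }\ell\in\Gamma,\ E\subset\Gamma.\tag{12}$$
*Moreover:*

*(i) If $E\subset\Lambda$ and $\mu(E)>0$, then $\inf_{\ell\in\Gamma}\mathbb P_\ell\{\vartheta(k)\in E,\ k<\tau\}>0$ for arbitrarily large $k$.*

*(ii) For each $k$, the following holds $\mathbb P_\Gamma$-a.s. on $\{k<\tau\}$. For every sufficiently large multiple $T$ of $p$, the chain has positive probability of going from $\vartheta(k)$ to $\Gamma$ in exactly $T-k$ steps inside $\Lambda$.*

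*Proof:* The argument is given in Appendix B.

With respect to $\|\cdot\|_\ell$, the adjoint of the plant is
$$(\mathfrak L_1^*y)(k)=B(\vartheta(k))^\top\mathbf E\Big\{\sum_{k<i<\tau}\Phi_A(i,k+1)^\top C(\vartheta(i))^\top y(i)\,\Big|\,\mathfrak F_k\Big\}.\tag{13}$$
Put $f_j(y,\ell)=\|(\mathfrak L_1^*y)_j\|_\ell^2-\|y_j\|_\ell^2$.

**Lemma 2.** *Suppose that $\sigma_\Lambda>1$, and that $\sigma_\Lambda\le1$ for every plant obtained by retaining a proper nonempty subset of the blocks. Then there are a bounded finite-horizon signal $y$ and $\eta>0$ with $f_j(y,\ell)\ge3\eta$ for all $j$ and all $\ell\in\Gamma$.*

*Proof:* The argument is given in Appendix C.

A *tube* from $F_0$ to $F_L$ is a sequence $F_0,\dots,F_L$ of subsets of $\Lambda$ with $\inf_{\ell\in F_k}\mathbb G(\ell,F_{k+1})>0$ for $k<L$. Any sets $E_0,\dots,E_L\subset\Lambda$ can be *pruned* to a tube by fixing $\varepsilon>0$ and setting
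$$F_L=E_L,\qquad F_k=\{\ell\in E_k:\mathbb G(\ell,F_{k+1})\ge\varepsilon\}.$$
Considering the last index at which a path misses the tube gives
$$\mathbb P_\ell\{\vartheta(k)\in E_k\text{ for all }k,\ \vartheta(k)\notin F_k\text{ for some }k\}\le L\varepsilon.\tag{14}$$
In particular, $F_0=E_0$ for small $\varepsilon$ if the probability of following $E_0,\dots,E_L$ is bounded below on $E_0$.

**Theorem 2.** *Let $\Lambda$ be a class, and suppose that $m=1$ or that $\Lambda$ is not a cycle. If $\delta\sigma_\Lambda>1$, there is an internally stable structured MJLS (2), with $D_2=0$ and $\|\mathfrak L_2\|_\infty\le\delta$, for which (3) is not EMSS.*

*Proof:* Replacing $B$ by $\delta B$, we may take $\delta=1$. Retain a minimal set of blocks for which $\sigma_\Lambda>1$, and use the zero uncertainty in the others. Lemma 2 then provides $y$ and $\eta$. We construct a generator satisfying (10).

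*Step 1: a signal with finite memory.* For a multiple $T$ of $p$, prune the sequence $\Gamma,\Lambda,\dots,\Lambda,\Gamma$ to a tube $F_0,\dots,F_T$. By (14), as $\varepsilon\downarrow0$, each $F_k$ with $k\ge1$ increases to the set of modes that can reach $\Gamma$ in exactly $T-k$ steps inside $\Lambda$. Also $F_0=\Gamma$ for small $\varepsilon$.

By Lemma 1(ii), for large $T$ and small $\varepsilon$, stopping $y$ when the path leaves the tube changes it arbitrarily little in mean square under $\mathbb P_\Gamma$. The variables
$$\rho_k=\mathbf 1\{\vartheta(i)\in F_i\text{ for }i\le k\}\prod_{i<k}\mathbb G(\vartheta(i),F_{i+1})^{-1/2}$$
are bounded, and are at least one where they are nonzero. By density of simple signals, $y$ can thus be approximated arbitrarily well by
$$y^*(k)=\rho_k\,h_k\big(\psi(\vartheta(0)),\dots,\psi(\vartheta(k))\big)\quad(k<T),\qquad y^*(k)=0\quad(k\ge T),$$
with $\psi:\Theta\to\{0,1\}^b$ measurable. Since $\mathfrak L_1^*$ is bounded, we can fix such a signal and a set $H\subset F_0$ of positive measure with
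$$f_j(y^*,\ell)\ge2\eta\quad\text{for all }j\text{ and }\ell\in H.\tag{15}$$
Replace $F_0$ by $H$. If $\Lambda$ is a cycle, then $H=\Gamma$ is one point and the path inside $\Lambda$ is deterministic, so we take $b=0$.

*Step 2: two alternative tubes.* In Steps 2 and 3, suppose that $\Lambda$ is not a cycle. If each measure $\mathbb P_\Gamma\{\vartheta(k)\in\cdot\,,\,k<\tau\}$ were concentrated at one point, then (12) and irreducibility would make $\Lambda$ a cycle. So one of these measures charges two disjoint sets $E^0,E^1\subset\Lambda$.

By Lemma 1(ii), paths through either set return to $\Gamma$ with positive probability at a common time. Prefixing $p$ steps makes these probabilities uniformly positive on $\Gamma$, by (12). Prune both sequences with the same $\varepsilon$. We obtain tubes $(F_k^0)$ and $(F_k^1)$ from $\Gamma$ to $\Gamma$, of a common length $q$, and an index $0<i_*<q$ with
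$$F_{i_*}^0\subset E^0,\qquad F_{i_*}^1\subset E^1,\qquad F_k^0=F_k^1\quad(k>i_*).\tag{16}$$

*Step 3: a marker.* We use a marker word, as in symbolic dynamics (Lind & Marcus, 1995). Call $\omega\in\{0,1\}^L$ *feasible* if
$$\mathbb P_\Gamma\{\mathbf 1_{E^1}(\vartheta(k))=\omega_k\text{ for }k<L,\ \vartheta(L)\in\Gamma,\ L<\tau\}>0.$$
Put $R_0=T+qbT+2p$. We claim that there are arbitrarily long feasible words with no period $\le(L+R_0)/2$.

Choose $n_0$ with $2^{n_0}>qn_0+R_0+2$. Let $L_0\ge qn_0+R_0$ be a multiple of $p$. By (12), some word of length $L_0$ is feasible. By Step 2, it has at least $2^{n_0}$ feasible extensions of length $L=L_0+qn_0$.

Now $(L+R_0)/2\le L_0$, and an extension with a period at most $L_0$ is determined by that period. By Fine & Wilf (1965), a word with periods $i,i'$ and length at least $i+i'$ has period $\gcd(i,i')$. Hence all extensions with a period at most $L_0/2$ coincide. At most $(qn_0+R_0)/2+1$ further periods have to be excluded, and the claim follows.

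Fix such a word $\omega$. Consider paths inside $\Lambda$ that start in $\Gamma$, display $\omega$ from time $p$ on, and lie in $H$ at time $L+2p$. By (12), their probability is bounded below on $\Gamma$. Pruning gives a *marker tube* from $\Gamma$ to $H$ on which every path displays $\omega$.

*Step 4: the generator.* We define a finite automaton that reads the modes. A state $a$ consists of a phase modulo $R$ and a bit string, and carries a set $F_a\subset\Lambda$. On reading $\ell\in F_a$, the automaton moves to a state $\phi(a,\ell)$ of the next phase. On reading $\ell\notin F_a$, it dies. The only state of phase zero is $a_0$, with empty string and $F_{a_0}=H$. A round has three stages.

1. *Record.* At phases $k<T$, the set is $F_k$, and $\psi(\ell)$ is appended to the string.
2. *Erase.* There follow $bT$ blocks of $q$ steps. If the last bit at the start of a block is $\iota$, the sets are those of the tube $(F^\iota_k)$. The bit is deleted on reading position $i_*$. By (16), the remaining sets in the block do not depend on it.
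3. *Mark.* The sets are those of the marker tube, which returns the automaton to $a_0$.

Thus $R=L+R_0$. If $\Lambda$ is a cycle, the second stage is empty, and the third is any tube from $\Gamma$ to itself whose length is a large multiple of $p$. In both cases $R$ can be made arbitrarily large with $y^*$, $T$ and $H$ fixed.

For each $\ell$, the map $\phi(\cdot,\ell)$ is injective on $\{a:\ell\in F_a\}$. Only a deletion could merge two states, and their sets are then disjoint by (16). Let $e_a$ be the standard basis indexed by the states, and define
$$J(\ell)e_a=\mathbf 1_{F_a}(\ell)e_a,\qquad Z(\ell)e_a=\mathbb G(\ell,F_{\phi(a,\ell)})^{-1/2}e_{\phi(a,\ell)}\quad(\ell\in F_a).$$
If $a$ has phase $k<T$ and string $w$, put $Y(\ell)e_a=h_k(w,\psi(\ell))$ for $\ell\in F_a$. All other columns of $Z$ and $Y$ are zero.

The tube property makes $Z$ bounded. Since $\mathcal E(J)(\ell)=\operatorname{diag}(\mathbb G(\ell,F_a))$, injectivity gives $\mathcal T_Z(J)=J$. So (8) holds.

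*Step 5: diagonal entries.* Start at $\ell\in H$ in state $a_0$. The signal $Y(\vartheta(k))\Phi_Z(k)e_{a_0}$ vanishes from time $\tau$ on. It is a sum $\sum_{i\ge0}y^{(i)}$, where $y^{(i)}$ is supported in $[iR,iR+T)$ and $y^{(0)}=y^*$. By (8) and the Markov property,
$$\|y^{(i)}\|_\ell\le\sup_{t\in H}\|y^*\|_t.$$
By (9) and (13),
$$U(\vartheta(k))\Phi_Z(k)e_{a_0}=\sum_{i\ge0}(\mathfrak L_1^*y^{(i)})(k).$$
The term $i=0$ is supported in $[0,T)$. On that interval, (4) bounds the total norm of the other terms by $c'\sum_{i\ge1}\lambda^{iR-T}$, where $c'$ does not depend on the second and third stages. Taking $R$ large and using (15), we obtain
$$\sum_{k<R}e_{a_0}^\top\mathcal T_Z^k(W_j)(\ell)e_{a_0}\ge\eta\quad\text{for all }j\text{ and }\ell\in H.$$

Now start in any state $a$ at $\ell\in F_a$. At phase zero, $J(\vartheta(k))\Phi_Z(k)e_a$ is a multiple of $e_{a_0}$. It vanishes unless $\vartheta(k)\in H$, and it has mean square one. Every complete round therefore contributes at least $\eta$. Also $\|\mathcal T_Z^k(W_j)\|\le\sup\|W_j\|$ by (8). Thus, with $c''$ independent of $N$ and $\ell$,
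$$\sum_{k<N}e_a^\top\mathcal T_Z^k(W_j)(\ell)e_a\ge\eta N/R-c''\qquad(\ell\in F_a).\tag{17}$$

*Step 6: off-diagonal entries when $\Lambda$ is not a cycle.* Two runs from distinct states cannot both survive for $3R$ steps on the same path.

If their phases agree, they remain distinct while alive, by injectivity. Yet both would reach $a_0$ at the same time. If their phases differ, one run reads the marker $i$ steps after the other, for some $1\le i\le R/2$, and both readings finish before time $3R$. Then $\omega$ would have period $i$, contrary to Step 3.

It follows that $\mathcal T_Z^k(W_j)$ is diagonal for $k\ge3R$. The off-diagonal entries of the sum in (10) are therefore bounded independently of $N$. Together with (17), this proves (10) for large $N$.

*Step 7: a cycle, with $m=1$.* Let $\ell^+$ be the successor of $\ell$ in $\Lambda$, and put $O_\ell=\mathbb G(\ell,\{\ell^+\})^{1/2}Z(\ell)$. This matrix maps the range of $J(\ell)$ isometrically into that of $J(\ell^+)$. Comparing dimensions around the cycle shows that it is onto. For $X=JXJ$,
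$$\mathcal T_Z(X)(\ell)=O_\ell^\top X(\ell^+)O_\ell.$$
So $\mathcal T_Z$ is an isometry of a finite-dimensional space, and the averages $N^{-1}\sum_{k<N}\mathcal T_Z^k(W_1)$ converge to a fixed point $\bar W$.

Let $J'(\ell)$ project onto the span of the eigenvectors of $\bar W(\ell)$ with positive eigenvalues. By (17), $J'\ne0$. The fixed point equation gives $O_\ell J'(\ell)=J'(\ell^+)O_\ell$. Hence $(ZJ',J',YJ')$ is a generator, for which $U$ becomes $UJ'$ and the averages converge to $J'\bar WJ'$. This limit is positive definite on the range of $J'$, so the new generator satisfies (10) for large $N$.

In both cases Proposition 2 completes the proof. ∎

## 5 Stability Radii

**Definition 4.** The *dynamic stability radius* $r_{\rm d}$ of (1) is the infimum of $\|\mathfrak L_2\|_\infty$ over all internally stable structured systems (2), of any finite order, for which (3) is not EMSS.

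We use the conventions $\inf\emptyset=1/0=\infty$ and $\sup\emptyset=0$.

**Theorem 3.** *Suppose that $\mathcal C$ is confining, and that $m=1$ or no class is a cycle. Then*
$$r_{\rm d}=\Big(\sup_{\Lambda\in\mathcal C}\ \inf_{S\in\mathbb D}\|S\mathfrak L_1S^{-1}\|_\Lambda\Big)^{-1}.\tag{18}$$
*In particular, $r_{\rm d}=\|\mathfrak L_1\|_\infty^{-1}$ when the chain is irreducible and $m=1$.*

*Proof:* If $\|\mathfrak L_2\|_\infty$ is below the right side of (18), then (6) holds with $\mathcal P=\mathcal C$, and Theorem 1 gives stability. If $\delta$ is above it, then $\delta\sigma_\Lambda>1$ for some class, and Theorem 2 gives $r_{\rm d}\le\delta$. ∎

**Remark 2.** A memoryless uncertainty $\Delta(\vartheta(k))$ is a special case of (2). When $\mathcal C$ is confining, the memoryless radius of Xiao et al. (2025) is therefore at least $(\sup_{\Lambda\in\mathcal C}\|\mathfrak L_1\|_\Lambda)^{-1}$. This is never smaller than their bound $\|\mathfrak L_1\|_\infty^{-1}$.

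**Corollary 1.** *Under the hypotheses of Theorem 3, $r_{\rm d}^{-2}$ is the infimum of those $\gamma>0$ for which every class $\Lambda$ admits $S\in\mathbb D$ and a bounded measurable $P\gg0$ with*
$$\begin{bmatrix}A&B\end{bmatrix}^\top\mathcal E(\mathbf 1_\Lambda P)\begin{bmatrix}A&B\end{bmatrix}+\begin{bmatrix}C^\top SC-P&0\\0&-\gamma S\end{bmatrix}\ll0\quad\text{on }\Lambda.\tag{19}$$

*Proof:* We use the bounded real lemma (Xiao et al., 2025, Lemma 1 with Proposition 1). It assumes that the initial density and $\int g(t,\cdot)\mu(dt)$ are positive a.e. It states that a system of the form (1) is internally stable with $\|\mathfrak L_1\|_\infty^2<\gamma$ if and only if (19), with $\Lambda=\Theta$ and $S=I$, has a bounded solution $P\gg0$.

Send the chain to an absorbing atom $\partial$ when it leaves $\Lambda$. Irreducibility gives the required positivity of the kernel on $\Lambda\cup\{\partial\}$. Use the coefficients $(A,BS^{-1/2},S^{1/2}C)$ on $\Lambda$, and zero coefficients at $\partial$. This system is internally stable and has norm $\|S^{1/2}\mathfrak L_1S^{-1/2}\|_\Lambda$.

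Its bounded real inequality implies (19), by a congruence and by dropping the nonnegative term containing $P(\partial)$. Conversely, a solution of (19) extends by taking $P(\partial)$ to be a small positive multiple of $I$. So (19) is solvable exactly when $\sigma_\Lambda^2<\gamma$. Now apply (18). ∎

For a finite chain and fixed $\gamma$, (19) is a finite system of LMIs in $(P,S)$. The radius can then be found by bisection.

The confining condition is the exact limit of the unstructured formula.

**Proposition 3.** *Let $m=1$. Formula (18) holds for every internally stable plant if and only if $\mathcal C$ is confining.*

*Proof:* The argument is given in Appendix D.

## 6 Two Examples

**Example 1.** Let $\Theta=[0,2]$. Given $\vartheta(k)=\ell$, let $\vartheta(k+1)$ be uniform on $[\min(\ell,1),\min(\ell,1)+1]$. The density is bounded. The chain increases strictly while in $[0,1)$, so the only class is $[1,2]$.

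Take the scalar plant with $A=0$ and $C=1$, where $B=K>1$ on $[0,1)$ and $B=1$ on $[1,2]$. Then $\|\mathfrak L_1\|_\infty=K$, and the theorem of Xiao et al. (2025) certifies a margin of $1/K$. Theorem 3 gives $r_{\rm d}=1$ for every $K$.

**Example 2.** Take two scalar blocks and a stable, mode-independent realization of
$$\begin{bmatrix}0&G_+\\G_-&0\end{bmatrix},\qquad G_\pm(\zeta)=\Big(\frac{\zeta^{-1}\pm\zeta^{-2}}2\Big)^{N}.$$
Here $\|G_\pm\|_\infty=1$ and $\|G_+G_-\|_\infty=2^{-N}$. The plant acts path by path, so for every chain $\sigma_\Theta=\inf_{s>0}\max(s,1/s)=1$.

With a single mode, the uncertainty blocks are time-invariant and commute with $G_\pm$. The scalar loop gain is then at most $2^{-N}\|\mathfrak L_2\|_\infty^2$, so $r_{\rm d}\ge2^{N/2}$. Thus (18) can fail on a cycle when $m\ge2$.

On every irreducible chain that is not a cycle, Theorem 3 gives $r_{\rm d}=1$. This includes a two-state chain with an arbitrarily small positive switching probability.

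## 7 Conclusions

When the communicating classes form a confining family, the classwise small gain condition gives the exact stability radius against finite-dimensional MJLS uncertainty. If no class is a cycle, constant scalings are also exact for any number of blocks.

Three questions are left open. We give no bound on the order of the destabilizing MJLS in terms of the plant order. For memoryless uncertainty we obtain only a lower bound on the radius. For chains whose classes are not confining, Theorems 1 and 2 give bounds but no general formula.

## Appendix A. Proof of Proposition 1

In case (i), $N_k=0$. For the other cases, call $F$ *absorbing* if $\mathbb G(\ell,F)=1$ for a.e. $\ell\in F$. Take a maximal totally ordered family of absorbing sets modulo null sets. It is closed under monotone limits, so the measures of its members form a compact subset of $[0,1]$.

Given $\eta>0$, we can therefore choose members $\emptyset=F_0\subset\dots\subset F_M=\Theta$ such that, for each layer $\Theta_i=F_i\setminus F_{i-1}$, either $\mu(\Theta_i)<\eta$ or no member lies strictly between $F_{i-1}$ and $F_i$. Call layers of the first kind *small*. A path a.s. changes layer at most $M$ times.

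Consider a layer $\Theta_i$ that is not small. Suppose that $E'\subset\Theta_i$ and $\mathbb G(\ell,\Theta_i\setminus E')=0$ a.e. on $E'$. Then $F_{i-1}\cup E'$ is absorbing, so by maximality $E'$ is null or of full measure in $\Theta_i$.

Given $E\subset\Theta_i$ of positive measure, apply this to the set $E'$ of modes that cannot reach $E$ at a positive time inside $\Theta_i$. If $E'$ is null for every $E$, then $\Theta_i$ is irreducible, and transitions within it are inner. Otherwise $\mathbb G(\cdot,E)=0$ a.e. on $\Theta_i$ for some $E$. The same observation, applied to $\Theta_i\setminus E$, shows that this set is null. There are then no transitions within $\Theta_i$.

Thus every non-inner transition a.s. either changes layer or stays in a small layer.

In case (ii), invariance makes the complement of an absorbing set absorbing, so there are no changes of layer. The union of $\Theta_i\times\Theta_i$ over the small layers has $(\mu\otimes\mu)$-measure at most $\eta$. Since $g$ is integrable and $\eta$ is arbitrary, non-inner transitions have probability zero from a.e. initial mode.

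In case (iii), fix $\theta\in(0,1)$ and take $\eta$ so small that $\mu(E)<\eta$ implies $\mathbb G(\cdot,E)\le\theta$. A union bound over the times of transitions within small layers gives
$$\mathbb P_\ell\{N_k\ge\varepsilon k\}\le2^k\theta^{\varepsilon k-M}\quad\text{for a.e. }\ell.$$
The upper limit in (5) is at most $2\theta^\varepsilon$, and $\theta$ is arbitrary. ∎

## Appendix B. Proof of Lemma 1

Delete the null set on which $\mathbb G(\ell,\Lambda)=0$. By Assumption 1, every remaining point can reach every subset of $\Lambda$ of positive measure without leaving $\Lambda$.

We use Theorem 5.2.1 of Meyn & Tweedie (2009). On a countably generated space, suppose that $\mu(\Lambda)>0$ and that each point of $\Lambda$ can reach each subset of $\Lambda$ of positive measure. Then there are $p$ and $\Gamma\subset\Lambda$, with $\mu(\Gamma)>0$, such that the $p$-step density has a positive lower bound on $\Gamma\times\Gamma$. Applied to the chain killed on leaving $\Lambda$, this gives (12).

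For (i), choose $i$ with $\mathbb P_\Gamma\{\vartheta(i)\in E,\ i<\tau\}>0$. By (12), every $k=i+jp$ with $j\ge1$ has the required property.

For (ii), let $E_i$ be the set of modes that can reach $\Gamma$ in exactly $i$ steps inside $\Lambda$. These sets cover $\Lambda$. It suffices to treat those $i$ with $\mathbb P_\Gamma\{\vartheta(k)\in E_i,\ k<\tau\}>0$. By (12), every point of $\Gamma$ can then return to $\Gamma$ in $p+k+i$ steps, and also in $p$ steps. So every point of $E_i$ can reach $\Gamma$ in
$$i+(p-1)(p+k+i)+jp$$
steps, for each $j\ge0$. These numbers include all large integers congruent to $-k$ modulo $p$. ∎

## Appendix C. Proof of Lemma 2

We adapt the argument of separation and time shifts due to Megretski & Treil (1993). Write $f=(f_1,\dots,f_m)$. Let $\mathcal K\subset\mathbb R^m$ consist of all finite sums of essential values on $\Lambda$ of functions $f(y,\cdot)$ with $y$ simple. This is a convex cone.

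Suppose that $\mathcal K$ misses the open positive orthant. Separation gives a nonzero $s\ge0$ with $\sum_js_jf_j(y,\ell)\le0$ a.e., for each simple $y$. Using a countable dense family, we obtain for a.e. $\ell\in\Lambda$ and all $y$
$$\sum_js_j\|(\mathfrak L_1^*y)_j\|_\ell^2\le\sum_js_j\|y_j\|_\ell^2.$$
Let $\mathcal I=\{j:s_j>0\}$. The plant restricted to $\mathcal I$ has $\sigma_\Lambda\le1$, so the complement $\mathcal I^c$ is nonempty. The plant restricted to $\mathcal I^c$ has $\sigma_\Lambda\le1$ by hypothesis.

Taking $y$ supported in the blocks $\mathcal I^c$ shows that $\mathfrak L_1^*$ is block triangular. Scaling the two groups apart makes the remaining off-diagonal block arbitrarily small. Then $\sigma_\Lambda\le1$ for the whole plant, a contradiction.

Hence there are finitely many simple signals $y^i$, all vanishing from some time $T_1$ on, sets $E_i\subset\Lambda$ of positive measure, and $\eta>0$ such that
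$$\sum_if_j(y^i,\ell_i)\ge4\eta\quad\text{for all }j\text{ and all choices of }\ell_i\in E_i.\tag{20}$$
By Lemma 1(i), choose times $k_1<k_2<\cdots$, with arbitrarily large gaps, such that each function $\pi_i(\ell)=\mathbb P_\ell\{\vartheta(k_i)\in E_i,\ k_i<\tau\}$ has a positive lower bound on $\Gamma$. Let $\tilde y^i$ be $y^i$ started at time $k_i$, evaluated on the shifted path, and multiplied by
$$\pi_i(\vartheta(0))^{-1/2}\,\mathbf 1\{\vartheta(k_i)\in E_i,\ k_i<\tau\}.$$
Set it to zero if $\vartheta(0)\notin\Gamma$. Then $\|\tilde y^i\|_\ell\le\sup_t\|y^i\|_t$, whatever the times $k_i$ are.

Put $y=\sum_i\tilde y^i$ and fix $\ell\in\Gamma$. On the window $[k_i,k_i+T_1)$, earlier summands contribute nothing to $\mathfrak L_1^*y$. By (4), the contribution of later summands tends to zero uniformly in $\ell$ as the gaps grow.

By the Markov property, the energy of $(\mathfrak L_1^*\tilde y^i)_j$ on this window, minus $\|\tilde y_j^i\|_\ell^2$, is an average of $f_j(y^i,\cdot)$ over $E_i$. Discard the nonnegative energy outside the windows and use (20). For large gaps this gives $f_j(y,\ell)\ge3\eta$. ∎

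## Appendix D. Proof of Proposition 3

Sufficiency is Theorem 3. Suppose that $\mathcal C$ is not confining. Then there are $\varepsilon,\theta>0$ and, for infinitely many $k$, initial laws $\nu_k\ll\mu$ with $\mathbb P_{\nu_k}\{N_k\ge\varepsilon k\}\ge\theta^k$.

Colour the classes $1$ or $2$ by independent fair coins, and give colour $3$ to all other modes. Call a transition *marked* unless both endpoints have colour $1$ or both have colour $2$. Inner transitions are never marked, and every other transition is marked with probability at least $1/2$.

Let $N_k'$ count the marked transitions among the first $k$. For a fixed path, $N_k'\le N_k$ and its mean is at least $N_k/2$. So $N_k'\ge N_k/4$ with probability at least $1/3$. Apply Fubini's theorem and the reverse Fatou lemma to $\mathbb P_{\nu_k}\{N_k'\ge\varepsilon k/4\mid N_k\ge\varepsilon k\}$. We obtain one colouring $\chi$ for which
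$$\mathbb P_{\nu_k}\{N_k'\ge\varepsilon k/4\}\ge\theta^k/4\quad\text{for infinitely many }k.$$

Take $r=1$, $A=0$ and $B(\ell)=e_{\chi(\ell)}\in\mathbb R^3$. Let the $i$th entry of $C(t)$ be one if a transition from colour $i$ to colour $\chi(t)$ is marked, and zero otherwise. Then $z_1(k+1)=\iota_kv_1(k)$, where $\iota_k$ indicates that the transition at time $k$ is marked. The gain inside every class is zero, so (18) would give $r_{\rm d}=\infty$.

Now connect the stable system $x_2(k+1)=\tfrac12x_2(k)+z_1(k)$, $v_1(k)=Kx_2(k)$, with $K>0$. Start from $x_1(0)=0$ and $x_2(0)=1$. The sequence $u_k=2^kx_2(k)$ is nondecreasing, with $u_0=u_1=1$, and
$$u_{k+2}=u_{k+1}+4K\iota_ku_k\ge(1+4K\iota_k)u_k.$$
Hence $u_{k+1}^2\ge u_{k+1}u_k\ge(1+4K)^{N_k'}$. For infinitely many $k$,
$$\mathbf E_{\nu_k}\{x_2(k+1)^2\}\ge4^{-k-2}(1+4K)^{\varepsilon k/4}\theta^k.$$
This is unbounded when $K$ is large. The loop is then not EMSS, so $r_{\rm d}<\infty$. ∎
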